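# TWO INNER ITERATIONS ARE PROXIMAL, THREE ARE NOT: TOTAL VARIATION PHASE RETRIEVAL WITH TRUNCATED ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The P³ALM algorithm for total variation (TV) phase retrieval is analyzed with an exact denoising step, but is run with a fixed number $J$ of ADMM iterations started from zero. For isotropic TV, a diagonal preconditioner and constant parameters, we prove that the truncated step is a proximal operator in the metric of the algorithm if and only if $J\le2$. In that case the algorithm converges, under the usual stepsize condition, to a critical point of an explicit model different from the TV model. For every $J\ge3$, it fails to converge on a coded diffraction problem with real images and inconsistent data. For complex images, exact data and $J\geq3$, it has no fixed point near the solution for almost every image that activates the shrinkage, once the TV weight and the ADMM penalty are small with a fixed ratio. We also give an inner solver of fixed cost which is exactly proximal and has any prescribed accuracy.

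**Key words.** Phase retrieval; Total variation; Truncated ADMM; Proximal operator; Implicit regularization; Global convergence.

**AMS subject classifications.** 49M27, 65K10, 90C26, 94A08

## 1. Introduction

Phase retrieval asks for an image $u$ whose intensities $|\mathcal Au|^2$ match given data $f\in\mathbb R^m_+$. For masked Fourier measurements, Chang, Marchesini, Lou and Zeng [6] proposed the model

$$\min_{u,z}\ \lambda\,\mathrm{TV}(u)+\mathcal F(u,z),\qquad \mathcal F(u,z):=\tfrac\sigma2\|z-\mathcal Au\|^2+\mathcal B(|z|^2,f),\tag{1.1}$$

where $\mathcal B$ is a data fitting term. They solve it by P³ALM, a partially preconditioned version of proximal alternating linearized minimization [4].

Their convergence proof takes the $u$-step to be the exact proximal operator of TV. Their Algorithm 2 replaces this operator by a fixed number of iterations of the Alternating Direction Method of Multipliers (ADMM), with the auxiliary variable and the multiplier reset to zero at every outer step. The only inner count they report is two. The resulting error need not tend to zero. We therefore ask: *for which inner counts does this algorithm converge, and to what?*

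The usual treatments of inexact proximal steps do not answer this question. They assume decaying errors [17] or a relative error test [2]. Results for a fixed number of inner iterations are available with warm starts and convex data terms [7, 11]. See [13] for a recent comparison of notions of inexactness.

Another line of work asks when a denoiser is itself a proximal operator. By [14, 9], it must be the gradient of a convex function, and Jacobian symmetry is a standard test [15]. The closest positive results concern a single layer of shrinkage: the proximal average [19], and the closed-form TV approximation that Chandler et al. [5] proved to be proximal. In the negative direction, Saremi [16] argued that a feedforward network with two or more hidden layers is a gradient field only in degenerate cases. Proximal denoisers can also be built by differentiating a learned potential [10, 8]. These results do not classify truncated ADMM, nor determine what truncation does to a nonconvex outer iteration.

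Our contributions, for isotropic TV, a diagonal preconditioner and constant parameters, are as follows.

1) The map given by $J$ inner iterations is proximal in the metric of the algorithm exactly when $J\le2$. This holds for all parameter values and for real and complex images. We find the regularizers explicitly, and deduce global convergence for $J\le 2$ under the stepsize condition (4.1).

2) For every $J\ge3$ and all inner parameters, there is a three-mask problem with real images and inconsistent data on which an open set of starting points gives no convergence, although (4.1) holds. Thus adding inner iterations can destroy convergence.

3) For complex images and $J\ge3$, failure is generic under weak regularization. With exact data, there is no fixed point near almost any image that activates the shrinkage. This holds for all outer stepsizes.

4) An inner solver with a reverse sweep is exactly proximal and attains any prescribed accuracy at a cost fixed in advance.

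Section 2 identifies the models defined by the inner iterations. Section 3 describes the algorithms, and Section 4 analyzes their convergence. Section 5 concludes. Proofs are given in Appendix A.

## 2. Implicit models

### 2.1. The inner map

Images lie on an $n_1\times n_2$ grid, with $n_1,n_2\ge3$ and $n=n_1n_2$. They belong to $\mathbb X=\mathbb R^n$ or $\mathbb C^n$, with inner product $\langle a,b\rangle=\operatorname{Re}a^*b$.

Let $K$ be the forward difference operator with Neumann boundary conditions. The *group* $e=(i,j)$ consists of those edges from pixel $(i,j)$ to $(i,j+1)$ and $(i+1,j)$ that exist. The last pixel has no group. We write $K_eu$ for the differences in group $e$, and put $g(p)=\lambda\sum_e|p_e|$. Then $\lambda\mathrm{TV}(u)=g(Ku)$.

Fix a positive diagonal matrix $W$ and numbers $\lambda,r>0$, and write $\|u\|_W^2=\langle u,Wu\rangle$.

**Definition 1.** A map $D:\mathbb X\to\mathbb X$ is *proximal for* a proper function $\mathcal R$ if
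$$D(y)\in\arg\min_u\Big\{\mathcal R(u)+\tfrac12\|u-W^{-1}y\|_W^2\Big\}\quad\text{for all }y.$$
The proximal map of $\lambda\mathrm{TV}$ is denoted by $D_\infty$.

Put $\varepsilon=\lambda/r$ and $L=W+rK^*K$. Let $P$ project each group onto the ball of radius $\varepsilon$, so that $S=I-P$ is soft shrinkage. Starting from $p_0=\Lambda_0=0$, the inner loop of [6, Algorithm 2] is

$$\begin{cases}u_{j+1}=L^{-1}\big(y+K^*(rp_j+\Lambda_j)\big),\\ p_{j+1}=S(Ku_{j+1}-\Lambda_j/r),\\ \Lambda_{j+1}=\Lambda_j+r(p_{j+1}-Ku_{j+1}).\end{cases}\tag{2.1}$$

We define $D_J(y):=u_J$. The setting $Max_{in}=2$ of [6] gives $J=1$ if the pseudocode is read literally, and $J=2$ if the last computed iterate is returned.

Set $s_j=Ku_j-\Lambda_{j-1}/r$ for $j\geq1$. Then $\Lambda_j=-rP(s_j)$. With $s_0=0$, $b=KL^{-1}y$ and $N=rKL^{-1}K^*$, (2.1) becomes

$$s_{j+1}=b+N(I-2P)(s_j)+P(s_j),\qquad D_J(y)=L^{-1}y+rL^{-1}K^*(I-2P)(s_{J-1}).\tag{2.2}$$

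### 2.2. One or two inner iterations

**Theorem 1.** *The maps $D_1$ and $D_2$ are proximal for $\mathcal R_1(u)=\frac r2\|Ku\|^2$ and*

$$\mathcal R_2(u)=\min_p\Big\{2g(p)+r\|Ku-p\|^2+\tfrac{r^2}2\|K^*(Ku-2p)\|^2_{W^{-1}}\Big\},\tag{2.3}$$

*respectively. Both functions are finite, nonnegative, convex and semi-algebraic.*

The first two terms of (2.3), minimized alone, give twice the Huber smoothing of $\lambda\mathrm{TV}$. The third penalizes second differences. Taking $p=0$ shows that $\mathcal R_2(u)=O(\|u\|^2)$, so $\mathcal R_2$ is not a multiple of TV.

### 2.3. Three or more inner iterations

**Theorem 2.** *For every $J\ge3$, all $\lambda,r>0$ and every positive diagonal $W$, the map $D_J$ is not proximal for any function, convex or not.*

The proof finds an input at which the last shrinkage activates in exactly one group, while all earlier shrinkages return zero. A symmetric Jacobian there would force a weighted grid Laplacian to have an eigenvector supported on at most three pixels.

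## 3. Numerical algorithms

### 3.1. P³ALM with a fixed inner map

Assume that $M=\mathcal A^*\mathcal A$ is diagonal and positive definite, as it is for the masked Fourier patterns of [6]. Let $\mathcal B(h,f)$ be one of the three terms used there:

$$\tfrac12\|\sqrt h-\sqrt f\|^2\ \ \text{(AGM)},\qquad \tfrac12\langle h-f\circ\log h,\mathbf 1\rangle\ \ \text{(IPM)},\qquad \tfrac12\|h-f\|^2\ \ \text{(IGM)}.$$

Here $\circ$ is the pointwise product. Fix $\sigma,c,d>0$ and put $W=cM$.

> **Algorithm 1** (P³ALM with inner map $D$). Given $w^0=(u^0,z^0)$, for $k=0,1,\dots$:
>
> 1. $y^k=(c-\sigma)Mu^k+\sigma\mathcal A^*z^k$, taking the real part if $\mathbb X=\mathbb R^n$.
> 2. $u^{k+1}=D(y^k)$.
> 3. $z^{k+1}\in\arg\min_z\ \mathcal B(|z|^2,f)+\frac d2\|z-\hat z^k\|^2$, where $\hat z^k=(1-\frac\sigma d)z^k+\frac\sigma d\mathcal Au^{k+1}$.

The analysis of [6] concerns $D=D_\infty$, while its TV algorithm uses $D=D_J$.

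### 3.2. An accurate inner map that is proximal

We approximate the optimal value of the denoising problem and differentiate the approximation. This gradient estimator was studied in [1], and denoisers defined by potentials appear in [10, 8]. Our addition is a bound on $J$ beyond which the result is exactly proximal for a convex function.

Given $\eta\in(0,1)$, put
$$\varkappa=\|KW^{-1/2}\|,\qquad \ell=4/\eta^2,\qquad \alpha=1/(1+\ell),\qquad \mu=\lambda\varkappa^2/\ell,$$
and let $\varphi(v)=\lambda\sum_e(|K_eW^{-1/2}v|^2+\mu^2)^{1/2}$.

> **Algorithm 2** (Inner map $\widetilde D_J$). Given $y$, set $h=v_0=W^{-1/2}y$.
>
> 1. For $j=0,\dots,J$, let $q_j=h-v_j-\nabla\varphi(v_j)$ and $v_{j+1}=v_j+\alpha q_j$.
> 2. Let $\pi_J=q_J$. For $j=J-1,\dots,0$, let $\pi_j=(I-\alpha H_j)\pi_{j+1}$, where $H_j=I+\nabla^2\varphi(v_j)$.
> 3. Return $\widetilde D_J(y)=(1+\alpha)^{-1}W^{-1/2}\big(v_J+\pi_0+\alpha\sum_{j=1}^J\pi_j\big)$.

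Each step of either sweep costs $O(n)$ operations.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for $J\ge C_0\ell\log(n\ell)$, the map $\widetilde D_J$ is proximal for a finite, convex, semi-algebraic function that is bounded below. Moreover,*
$$\|\widetilde D_J(y)-D_\infty(y)\|_W\le\eta\big(\lambda\varkappa\sqrt n+\|W^{-1}y\|_W\big)\quad\text{for all }y.$$

## 4. Convergence analysis

We use the stepsize condition of [6],

$$c>\sigma/2,\qquad d>\sigma.\tag{4.1}$$

Write $w^k=(u^k,z^k)$ and $\Delta w^k=w^{k+1}-w^k$, and similarly for $u$ and $z$. The symbol $\partial$ denotes the limiting subdifferential.

### 4.1. Convergence with a proximal inner map

**Lemma 4.1** (Descent and subgradient bounds). *Assume (4.1), let $D$ be arbitrary, and put $\xi^k=y^k-Wu^{k+1}$. There are $a,C>0$, depending only on $\mathcal A,\sigma,c,d$, such that*

$$\mathcal F(w^{k+1})\le\mathcal F(w^k)-a\|\Delta w^k\|^2-\langle\xi^k,\Delta u^k\rangle,\tag{4.2}$$

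$$\operatorname{dist}\big((-\xi^k,0),\partial\mathcal F(w^{k+1})\big)\le C\|\Delta w^k\|.\tag{4.3}$$

**Theorem 4.** *Assume (4.1). Let $D$ be $D_1$, $D_2$ or the map of Theorem 3, and let $\mathcal R$ be its regularizer. From every starting point, Algorithm 1 converges to a critical point of $\mathcal R+\mathcal F$.*

**Remark 4.1.** The default stepsize $d=\sigma/1.7$ in the experiments of [6] violates (4.1), and Theorem 4 does not cover it.

### 4.2. Nonconvergence for real images

A coded diffraction operator has the form $\mathcal Au=(\mathbf F(I_l\circ u))_l$, where $\mathbf F$ is the unitary Fourier transform and the $I_l$ are masks.

**Theorem 5.** *Let $\mathbb X=\mathbb R^n$, $J\ge3$, $\lambda,r>0$, and let $W$ be positive and diagonal. There exist a three-mask coded diffraction operator $\mathcal A$, data $f$, and parameters satisfying (4.1) and $cM=W$, with the following property. For a nonempty open set of $u^0$, Algorithm 1 with AGM, $D=D_J$ and $z^0=\mathcal Au^0$ has bounded iterates, and*
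$$\inf_{k\ge1}\ \min_\pm\|u^{k+1}\pm u^k\|>0.$$

The data constructed in the proof are inconsistent: no image fits them exactly.

**Corollary 4.1.** *For real images and any $\lambda,r,W$, Algorithm 1 with $D=D_J$ converges for all instances and starting points satisfying (4.1) and $cM=W$ if and only if $J\le2$.*

### 4.3. Generic nonconvergence for complex images

Now let $\mathbb X=\mathbb C^n$. The algorithm commutes with multiplication by a global phase. Perturbations of symmetric gradient systems are known to produce drift along group orbits [12]. Here the relevant quantity is the *torque*
$$\tau(y):=\operatorname{Im}\big(y^*D_J(y)\big).$$

**Lemma 4.2** (Torque bounded by the step). *For any $c,d>0$ and $D=D_J$, we have $|\tau(y^k)|\le C\|\Delta w^k\|$. The constant is uniform when $w^k$ and $u^{k+1}$ range over bounded sets.*

**Lemma 4.3** (The torque does not vanish). *Fix $J\ge3$, $\varepsilon>0$ and $W$. For almost every $x\in\mathbb C^n$ satisfying*

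$$\max_e|K_ex|>\varepsilon/(J-1),\tag{4.4}$$

*there are $\omega_0,r_0>0$ and a neighborhood $V$ of $\{\zeta Wx:|\zeta|=1\}$ such that $|\tau(y)|\ge\omega_0r^2$ whenever $y\in V$, $0<r<r_0$ and $\lambda=\varepsilon r$.*

**Theorem 6.** *Fix $\mathcal A$, $\mathcal B$, $J\ge3$ and $\varepsilon,\sigma,c,d>0$. For almost every $x\in\mathbb C^n$ satisfying (4.4), the following holds with $f=|\mathcal Ax|^2$ and $\Gamma=\{\zeta(x,\mathcal Ax):|\zeta|=1\}$. There are $a_1,r_0>0$ and neighborhoods $U'\subset U$ of $\Gamma$ such that, for $0<r<r_0$ and $\lambda=\varepsilon r$, Algorithm 1 with $D=D_J$ has these properties.*

*1) If $w^k\in U$, then $\|\Delta w^k\|\ge a_1r^2$. In particular, $U$ contains no fixed point and no limit of an orbit.*

*2) Suppose also that (4.1) holds and that $f$ determines $x$ up to a global phase. Then every orbit starting in $U'$ stays in $U$, and $\limsup_k\|u^{k+1}-u^k\|>0$.*

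**Remark 4.2.** If the reverse strict inequality holds in (4.4) and $r$ is small, all shrinkages return zero near the solution. The inner map is then linear there, and its torque vanishes.

**Remark 4.3.** Theorem 6 shows that the successive error monitored in [6] need not tend to zero. It does not exclude convergence modulo the global phase. Theorem 5 has no such ambiguity.

## 5. Conclusions and future works

Under (4.1), the small inner count used in [6] gives a convergent algorithm, but for a different model. Every larger count loses the proximal structure, and can lose convergence. A reverse sweep restores both at any prescribed accuracy.

We have not shown that Theorem 6 persists for large $r$, or that the oscillation of Theorem 5 can occur with exact data. It would also be useful to reduce the cost $O(\eta^{-2}\log(n/\eta))$ in Theorem 3.

## Appendix A. Proofs

We use two facts about the grid. Distinct groups share at most one pixel. Also, the edges of two groups contain no cycle, since a cycle with at most four edges is a unit square, whose edges lie in three groups. Hence $K^*$ is injective on vectors supported on two groups.

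### A.1. Proof of Theorem 1

The equation $Lu_1=y$ proves the claim for $D_1$. For $D_2$, we have $Lu_2=y+rK^*(2p_1-Ku_1)$, and therefore
$$\delta:=rW^{-1}K^*(Ku_2-2p_1)=u_1-u_2.$$

Add $\frac12\|u\|_W^2-\langle y,u\rangle$ to the expression in braces in (2.3). The result is jointly convex in $(u,p)$. At $(u_2,p_1)$, its subdifferential in $p$ is
$$2\partial g(p_1)-2r(Ku_2-p_1)-2rK\delta=2\big[\partial g(p_1)-r(Ku_1-p_1)\big].$$
This contains zero because $p_1=S(Ku_1)$. Its gradient in $u$ is
$$Wu_2-y+2rK^*(Ku_2-p_1)+rK^*K\delta=Lu_2-y-rK^*(2p_1-Ku_1)=0.$$
So $(u_2,p_1)$ is a minimizer. Partial minimization preserves convexity and semi-algebraicity. ∎

### A.2. Proof of Theorem 2

Suppose $D_J$ is proximal for $\mathcal R$. Then $D_J(y)$ is a subgradient of the finite convex function
$$y\mapsto\sup_u\{\langle y,u\rangle-\tfrac12\|u\|_W^2-\mathcal R(u)\}.$$
Hence its Jacobian is symmetric wherever $D_J$ is smooth. We show that this fails.

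*Step 1: the first activation.* Let $\Pi$ be the orthogonal projector onto $\operatorname{ran}K$. We have $N=\Pi N\Pi$, and the eigenvalues of $N$ on $\operatorname{ran}K$ lie in $(0,1)$. As long as $P(s_i)=s_i$ for all $i<j$, (2.2) gives
$$s_j=\Sigma_jb,\qquad \Sigma_j=\sum_{i=0}^{j-1}(I-N)^i.$$
For nonzero $v\in\operatorname{ran}K$, the norm $\|\Sigma_jv\|$ increases strictly with $j$.

Put $\Sigma=\Sigma_{J-1}$. Among unit vectors supported on one group, choose $\xi$, supported on $e$, to maximize $m_0=\|\Sigma\Pi\xi\|$. Choose $y_*$ with
$$KL^{-1}y_*=b_*:=\varepsilon m_0^{-2}\Sigma\Pi\xi.$$
For any unit vector $\xi'$ supported on one group and $1\le j\le J-1$,
$$\langle\xi',\Sigma_jb_*\rangle=\varepsilon m_0^{-2}\langle\Sigma_j\Pi\xi',\Sigma\Pi\xi\rangle\le\varepsilon.$$
Equality forces $j=J-1$ and $\Pi\xi'=\Pi\xi$, hence $\xi'=\xi$.

Thus, at $y_*$, all groups of $s_1,\dots,s_{J-1}$ lie strictly inside the ball, except group $e$ of $s_{J-1}$, which equals $\varepsilon\xi_e$.

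*Step 2: the Jacobian.* Near $y_*$,
$$D_J(y)=G_0y+2rL^{-1}K^*S(\Sigma KL^{-1}y),$$
where only group $e$ of $S$ can be nonzero, and
$$G_0=L^{-1/2}\big(I-rL^{-1/2}K^*KL^{-1/2}\big)^{J-1}L^{-1/2}$$
is positive definite. At $ty_*$, with $t>1$ close to $1$, the map is smooth. As $t\downarrow1$, its Jacobian tends to
$$v\mapsto G_0v+2r\langle L^{-1}K^*\Sigma\xi,v\rangle\,L^{-1}K^*\xi.$$
Symmetry requires $K^*\Sigma\xi$ to be a real multiple of $K^*\xi$. Equivalently, $\Pi\xi$ is an eigenvector of $\Sigma$. Since $J\ge3$, $\Sigma$ is a strictly decreasing function of $N$. Therefore $N\Pi\xi=\chi\Pi\xi$ for some $\chi\in(0,1)$.

*Step 3: no such eigenvector exists.* Put $\phi=K^*\xi\ne0$ and $v=L^{-1}\phi$. Then
$$rK^*Kv=\chi\phi,\qquad Wv=(1-\chi)\phi.$$
So $v$ is supported on the pixels of $e$, and $K^*Kv$ vanishes off the support of $v$.

This support spans at most two adjacent columns. Since $n_2\ge3$, a neighboring column contains a pixel adjacent to exactly one support pixel. The Laplacian $K^*Kv$ is nonzero there, a contradiction. ∎

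We record a consequence for A.5. If $\mathbb X=\mathbb R^n$, there is a point near which $D_J$ is smooth and at which its Jacobian $G$ is nonsymmetric, with $\operatorname{rank}(G-G_0)\le2$.

### A.3. Proof of Theorem 3

Put $\ell_1=\lambda\varkappa\sqrt n$ and $\ell_3=3\lambda\varkappa^3/\mu^2$, so that $\ell_1\ell_3=3\sqrt n\,\ell^2$. Direct differentiation gives
$$\|\nabla\varphi\|\le\ell_1,\qquad 0\preceq\nabla^2\varphi\preceq\ell I,\qquad\|\nabla^3\varphi\|\le\ell_3.$$
With $\varrho=1-\alpha$, we have $\|I-\alpha H_j\|\le\varrho$ and $\|q_j\|\le\varrho^j\ell_1$.

Let $U_j$ and $U_j'$ be the first and second derivatives of $v_j$ with respect to $h$. Then $U_0=I$, $U_0'=0$, and
$$U_{j+1}=(I-\alpha H_j)U_j+\alpha I,\qquad \|U'_{j+1}\|\le\varrho\|U_j'\|+\alpha\ell_3\|U_j\|^2.$$
Hence $\|U_j\|\le1$ and $\|U_j'\|\le\ell_3$. The derivative $Z_j=I-H_jU_j$ of $q_j$ satisfies $\|Z_0\|\le\ell$ and
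$$Z_{j+1}=(I-\alpha H_j)Z_j-(H_{j+1}-H_j)U_{j+1}.$$
Since $\|H_{j+1}-H_j\|\le\alpha\ell_3\|q_j\|$, we obtain $\|Z_J\|\le\varrho^J\ell(1+3J\sqrt n)$.

Define $\Phi(h)=\langle h,v_J\rangle-\frac12\|v_J\|^2-\varphi(v_J)$. Then $\nabla\Phi=v_J+U_J^*q_J$, and the recursion for $U_j$ gives $U_J^*q_J=\pi_0+\alpha\sum_{j=1}^J\pi_j$. Differentiating again,
$$\nabla^2\Phi=H_J^{-1}-Z_J^*H_J^{-1}Z_J+\langle q_J,U_J'\rangle.$$
The last two terms have total norm at most
$$\varrho^{2J}\ell^2(1+3J\sqrt n)^2+3\sqrt n\,\ell^2\varrho^J.$$
For $J\ge C_0\ell\log(n\ell)$ with $C_0$ large, this is less than $\alpha$.

As $\alpha I\preceq H_J^{-1}\preceq I$, the function $\Psi=\Phi/(1+\alpha)$ is strongly convex with $\nabla^2\Psi\preceq I$. Thus $\nabla\Psi$ is the Euclidean proximal map of the finite, convex, semi-algebraic function $\Psi^*-\frac12\|\cdot\|^2$, where $\Psi^*$ is the convex conjugate. This function is minimal at zero because $\nabla\Psi(0)=0$. The substitution $v=W^{1/2}u$ proves the first claim.

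For the error, let $v_\mu$ be the Euclidean proximal point of $\varphi$ at $h$, and put $v_*=W^{1/2}D_\infty(y)$. Smoothing increases the regularizer by an amount between $0$ and $\lambda\mu n$. Strong convexity therefore gives $\|v_\mu-v_*\|^2\le\lambda\mu n=\ell_1^2/\ell$. Also $\|v_J-v_\mu\|\le\|q_J\|\le\alpha\ell_1$ and $\|v_*\|\le\|h\|$. Hence
$$\|\nabla\Psi(h)-v_*\|\le\ell_1(\ell^{-1/2}+2\alpha)+\alpha\|h\|\le\eta(\ell_1+\|h\|).\qquad∎$$

### A.4. Proofs of Lemma 4.1 and Theorem 4

Steps 1 and 2 of Algorithm 1 give $W\Delta u^k=-\nabla_u\mathcal F(w^k)-\xi^k$. Expanding the quadratic term,
$$\mathcal F(u^{k+1},z^k)=\mathcal F(w^k)-(c-\tfrac\sigma2)\|\Delta u^k\|_M^2-\langle\xi^k,\Delta u^k\rangle.$$
Comparing $z^{k+1}$ with $z^k$ in Step 3 gives a further decrease of at least $\frac{d-\sigma}2\|\Delta z^k\|^2$. This proves (4.2). Next,
$$\nabla_u\mathcal F(w^{k+1})+\xi^k=(\sigma-c)M\Delta u^k-\sigma\mathcal A^*\Delta z^k,\qquad(\sigma-d)\Delta z^k\in\partial_z\mathcal F(w^{k+1}),$$
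with the real part taken in the first formula if $\mathbb X=\mathbb R^n$. This proves (4.3).

For Theorem 4, put $\mathcal E=\mathcal R+\mathcal F$. Since $\xi^k\in\partial\mathcal R(u^{k+1})$ and $\mathcal R$ is convex, the lemma yields
$$\mathcal E(w^{k+1})\le\mathcal E(w^k)-a\|\Delta w^k\|^2,\qquad\operatorname{dist}(0,\partial\mathcal E(w^{k+1}))\le C\|\Delta w^k\|.$$
The value $\mathcal E(w^1)$ is finite. The sublevel sets of $\mathcal E$ are compact, and $\mathcal E$ is continuous on each of them. Moreover, $\mathcal E$ is definable in the real exponential field, which is o-minimal [18]. So $\mathcal E$ has the Kurdyka–Łojasiewicz (KL) property [3].

By [2, Theorem 2.9], a sequence satisfying these two inequalities for a proper lower semicontinuous KL function converges to a critical point, provided a subsequence converges together with its function values. This proves the theorem. ∎

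### A.5. Proof of Theorem 5

Write $D=D_J$. Take the point $y_0$ and the Jacobian $G$ recorded after A.2, and put $x_0=D(y_0)$.

*Step 1: a plane on which $G$ rotates.* By (2.2),
$$D(y+tW\mathbf 1)=D(y)+t\mathbf 1,\qquad\langle W\mathbf 1,D(y)\rangle=\langle\mathbf 1,y\rangle.$$
Adding a large multiple of $W\mathbf 1$ to $y_0$ leaves $G$ unchanged, and ensures $\langle y_0,x_0\rangle>0$ and $\langle W\mathbf 1,x_0\rangle>0$.

The two identities also give $(G-G^T)W\mathbf 1=0$. Since $\mathbb R^n=x_0^\perp\oplus\mathbb RW\mathbf 1$, the antisymmetric form of $G$ is nonzero on $x_0^\perp$. It is therefore nonzero on a dense set of planes in $x_0^\perp$.

The symmetric form of $G$ is positive definite on $x_0^\perp\cap\ker(G-G_0)$, which has dimension at least $n-3\geq6$. It is therefore positive definite on a nonempty open set of planes in $x_0^\perp$.

Choose a plane with both properties, and a basis $X_1,X_2$ of it that is orthonormal for the symmetric form. With $X=X_1+\mathbf iX_2$, there is a real $\gamma\ne0$ such that
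$$X^Tx_0=0,\qquad X^TG\operatorname{Re}(\bar X\zeta)=(1+\mathbf i\gamma)\zeta\quad(\zeta\in\mathbb C).$$
For $|\zeta|=1$, set $v(\zeta)=D(y_0+\rho\operatorname{Re}(\bar X\zeta))$. Then $X^Tv(\zeta)=\rho(1+\mathbf i\gamma)\zeta+O(\rho^2)$, uniformly in $\zeta$. Fix $\rho>0$ so small that

$$y_0^Tv(\zeta)>0,\qquad X^Tv(\zeta)\ne0,\qquad\operatorname{sign}(X^Tv(\zeta))\ne\zeta\quad\text{for all }|\zeta|=1.\tag{A.1}$$

*Step 2: the instance.* For small $\vartheta>0$, take the masks
$$I_0=\vartheta\sqrt n\,y_0,\qquad I_1=\vartheta\sqrt n\,X,\qquad I_2=(\operatorname{diag}W-|I_0|^2-|I_1|^2)^{1/2}>0.$$
Their coded diffraction operator $\tilde A$ satisfies $\tilde A^*\tilde A=W$. The zero-frequency entries of its first two patterns are $\vartheta y_0^Tu$ and $\vartheta X^Tu$.

Let $\tilde z(\zeta)$ equal $1/\vartheta$ and $\rho\zeta/\vartheta$ at these two entries, and zero elsewhere. Put $\tilde b=\tilde z(1)$ and
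$$\mathcal A=\tilde A/\sqrt\sigma,\qquad f=\tilde b^2/\sigma,\qquad c=\sigma,\qquad d=\sigma(1+\sigma).$$
Then (4.1) holds and $cM=W$. In the variable $\tilde z=\sqrt\sigma z$, Algorithm 1 reads
$$u^{k+1}=D(\operatorname{Re}\tilde A^*\tilde z^k),\qquad\tilde z^{k+1}=\frac{\tilde b\circ\operatorname{sign}(\check z)+d\check z}{1+d},\qquad\check z=\frac{\sigma\tilde z^k+\tilde Au^{k+1}}{1+\sigma}.$$

*Step 3: trapping.* At $\sigma=0$, this map is
$$\mathcal T(\tilde z)=\tilde b\circ\operatorname{sign}\big(\tilde AD(\operatorname{Re}\tilde A^*\tilde z)\big).$$
Note that $D(\operatorname{Re}\tilde A^*\tilde z(\zeta))=v(\zeta)$. By (A.1), the circle $\{\tilde z(\zeta):|\zeta|=1\}$ has a compact neighborhood $V$ on which $\mathcal T$ is continuous, takes values in the circle, and has no fixed point. We choose $V$ so that $y_0^Tu>0$ and $X^Tu\ne0$ on the compact set $Y=D(\operatorname{Re}\tilde A^*V)$.

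As $\sigma\to0$, the actual map converges to $\mathcal T$ uniformly on $V$. For small $\sigma$, it therefore maps $V$ into itself and moves every point by at least a constant independent of $\sigma$.

Along such an orbit, $\tilde z^k=\tilde b\circ\operatorname{sign}(\tilde Au^k)+o(1)$ as $\sigma\to0$, uniformly in $k\geq1$. The map $u\mapsto\tilde b\circ\operatorname{sign}(\tilde Au)$ is uniformly continuous on $Y$. Hence $\|u^{k+1}-u^k\|$ is bounded below for $k\geq1$. So is $\|u^{k+1}+u^k\|$, because $y_0^Tu^k$ is bounded below by a positive number.

Finally, $z^0=\mathcal Au^0$ gives $u^1=D(Wu^0)$. If $u^0$ is near $W^{-1}(y_0+\rho X_1)$, then $u^1$ is near $v(1)$. For small $\sigma$ we get $\tilde z^1\in V$, and the preceding estimates apply from $k=1$. ∎

### A.6. Proofs of Lemmas 4.2 and 4.3

Since $\mathcal B$ is phase invariant, minimality in Step 3 of Algorithm 1 gives $\operatorname{Im}((z^{k+1})^*\hat z^k)=0$. Hence
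$$\sigma\operatorname{Im}\big((z^{k+1})^*\mathcal Au^{k+1}\big)=(\sigma-d)\operatorname{Im}\big((\Delta z^k)^*z^k\big).$$
On the other hand,
$$\tau(y^k)=(c-\sigma)\operatorname{Im}\big((u^k)^*M\Delta u^k\big)+\sigma\operatorname{Im}\big((z^{k+1}-\Delta z^k)^*\mathcal Au^{k+1}\big).$$
These two identities prove Lemma 4.2. We prove Lemma 4.3 in three steps.

*Step 1: expansion in $r$.* By (2.2), $\tau=r\operatorname{Im}\big(b^*(I-2P)(s_{J-1})\big)$. Treat $b$ and $r$ as independent variables, and note that $N=rKW^{-1}K^*+O(r^2)$.

Put $\beta_e=|b_e|$ and $\nu_e=b_e/\beta_e$. Exclude the null set of $b\in\operatorname{ran}K$ on which some $\beta_e$ equals $0$ or $\varepsilon/j$ with $1\le j<J$. Let $k_e$ be the least $k$ with $k\beta_e>\varepsilon$, capped at $J$.

At $r=0$, (2.2) gives $s_{j,e}=\min\{j\beta_e,\beta_e+\varepsilon\}\nu_e$. None of these vectors has norm $\varepsilon$, so the recursion is smooth in $(b,r)$ nearby. At $r=0$, write
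$$P(s_j)_e=\kappa_{j,e}s_{j,e},\qquad (I-2P)(s_j)_e=\rho_{j,e}\nu_e.$$
Then

$$(\kappa_{j,e},\rho_{j,e})=\begin{cases}(1,\ -j\beta_e),&j<k_e,\\ (\varepsilon/(j\beta_e),\ j\beta_e-2\varepsilon),&j=k_e,\\ (\varepsilon/(\beta_e+\varepsilon),\ \beta_e-\varepsilon),&j>k_e.\end{cases}\tag{A.2}$$

Define $\theta_{ee'}=\operatorname{Im}(\nu_e^*K_eW^{-1}K_{e'}^*\nu_{e'})$. It is antisymmetric in $e,e'$, and vanishes unless these groups share a pixel. The quantities $\iota_{j,e}=\operatorname{Im}(\nu_e^*s_{j,e})$ satisfy
$$\iota_{1,e}=0,\qquad\iota_{j+1,e}=\kappa_{j,e}\iota_{j,e}+r\sum_{e'}\theta_{ee'}\rho_{j,e'}+O(r^2).$$
Consequently $\tau=r^2\omega(b)+O(r^3)$ locally uniformly, where
$$\omega=\sum_{e,e'}\theta_{ee'}T_{ee'},\qquad T_{ee'}=\beta_e(1-2\kappa_{J-1,e})\sum_{j=1}^{J-2}\rho_{j,e'}\prod_{i=j+1}^{J-2}\kappa_{i,e}.$$

The function $\omega$ is phase invariant, and $KL^{-1}Wx\to Kx$ as $r\to0$. It thus suffices to show that $\omega(Kx)\ne0$ for almost every $x$ satisfying (4.4).

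Fix one of the finitely many patterns $(k_e)$. By (4.4), we may assume $k:=\min_ek_e\le J-1$. With the pattern frozen, (A.2) extends $\omega(Kx)$ analytically to
$$\Omega=\{x:K_ex\ne0\text{ for all }e\}.$$
This set is connected, being the complement of finitely many proper complex subspaces. We need only show that the extension is not identically zero.

*Step 2: a parity property.* Fix $e$ with $k_e=k$. For $e'\ne e$, write
$$h_{e'}(\beta,\beta')=T_{ee'}-T_{e'e},\qquad \beta=\beta_e,\quad\beta'=\beta_{e'}.$$
This is a rational function, with poles only at $\beta=-\varepsilon$ or $\beta'=-\varepsilon$. We claim that it is not odd in $\beta$.

If $k=J-1$, then (A.2) gives $h_{e'}(0,\beta')=\varepsilon(J-2)\beta'\ne0$.

If $k\le J-2$, note that $T_{e'e}$ is affine in $\beta$. The coefficient of $(\beta+\varepsilon)^{-(J-1-k)}$ in $T_{ee'}$ is a nonzero multiple of
$$\rho_{k,e'}-\frac1k\sum_{j<k}\rho_{j,e'}=\begin{cases}-\frac{k+1}2\beta',&k_{e'}>k,\\[2pt] \frac{3k-1}2\beta'-2\varepsilon,&k_{e'}=k.\end{cases}$$
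So $h_{e'}$ has a pole at $\beta=-\varepsilon$ and none at $\beta=\varepsilon$. In both cases,
$$E_{e'}(\beta,\beta'):=h_{e'}(\beta,\beta')+h_{e'}(-\beta,\beta')\not\equiv0.$$

*Step 3: isolating one term.* Suppose that $\omega(Kx)\equiv0$ on $\Omega$. Let $\omega'$ collect the terms not involving $e$, and put
$$\mathcal G(x,\beta)=\omega'(Kx)+\sum_{e'\ne e}\beta^{-1}\operatorname{Im}\big((K_ex)^*K_eW^{-1}K_{e'}^*\nu_{e'}\big)\,h_{e'}(\beta,\beta_{e'}).$$
Then $\mathcal G(x,\beta_e)=0$ on $\Omega$.

Choose $x^0$ to vanish on the pixels of $e$ and to take distinct nonzero values elsewhere. Then $K_ex^0=0$, and all other groups of $Kx^0$ are nonzero. For $x\in\Omega$ close to $x^0$, the function
$$t\mapsto\mathcal G\big(x^0+t(x-x^0),\,-t|K_ex|\big)$$
is analytic on $[-1,1]$, since the factor $t^{-1}$ cancels. It vanishes for $t<0$, and hence also at $t=1$. Subtracting $\mathcal G(x,-\beta_e)=0$ from $\mathcal G(x,\beta_e)=0$ yields, on a nonempty open set,

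$$\sum_{e'\ne e}\theta_{ee'}E_{e'}(\beta_e,\beta_{e'})=0.\tag{A.3}$$

Let $e=(i,j)$. Choose a group $e'$ and two pixels $p,q$ as follows:

- if $j\ge2$, take $e'=(i,j-1)$, $p=(i,j)$ and $q=(i,j-1)$;
- if $j=1$, take $e'=(i,2)$, $p=(i,2)$ and $q=(i,3)$.

In both cases $p$ is the common pixel of $e$ and $e'$, and $pq$ is an edge of $e'$. Moreover, $e'$ is the only group containing $q$ that meets $e$.

Thus only the $e'$ term of (A.3) can depend on $x_q$, so this term is locally constant in $x_q$. By analyticity, it is constant on the $x_q$-plane with at most one point removed. It equals
$$\frac{\operatorname{Im}\big(\overline{(K_e^*\nu_e)_p}\,(K_{e'}^*K_{e'}x)_p\big)}{W_{pp}\,\beta_{e'}}\;E_{e'}(\beta_e,\beta_{e'}),$$
and $(K_{e'}^*K_{e'}x)_p$ is $-x_q$ plus terms independent of $x_q$.

Choose the other pixel values within the open set so that $(K_e^*\nu_e)_p\ne0$ and $E_{e'}(\beta_e,\cdot)\not\equiv0$. The displayed term then vanishes on a line in the $x_q$-plane, but not identically. This contradicts its constancy. ∎

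### A.7. Proof of Theorem 6

At $w=\zeta(x,\mathcal Ax)$, Step 1 of Algorithm 1 gives $y=\zeta Wx$. Choose a bounded neighborhood $U$ of $\Gamma$ that this step maps into the set $V$ of Lemma 4.3. By (2.2), $u^{k+1}$ is bounded and $\|\xi^k\|\le Cr$, uniformly for $w^k\in U$ and $r\le1$. Lemmas 4.2 and 4.3 now give assertion 1).

For 2), note that $\Gamma$ is exactly the set of minimizers of $\mathcal F$. The compact neighborhoods $\mathcal S_t=\{\mathcal F\le\min\mathcal F+t\}$ shrink to $\Gamma$ as $t\downarrow0$.

By the KL property on $\Gamma$, we can fix $t>0$ such that $\mathcal S_{2t}\subset U$ and $\mathcal S_{2t}\setminus\Gamma$ contains no critical point. By compactness,
$$\operatorname{dist}(0,\partial\mathcal F)\ge m_1>0\quad\text{on }\mathcal S_{2t}\setminus\mathcal S_t.$$

Let $w^k\in\mathcal S_t$. By (4.2),

$$\mathcal F(w^{k+1})\le\mathcal F(w^k)-a\|\Delta w^k\|^2+Cr\|\Delta u^k\|.\tag{A.4}$$

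For small $r$, this implies $w^{k+1}\in\mathcal S_{2t}$. If $w^{k+1}\notin\mathcal S_t$, then (4.3) gives $m_1\le C(\|\Delta w^k\|+r)$. For small $r$, (A.4) then gives $\mathcal F(w^{k+1})<\mathcal F(w^k)$, a contradiction. Hence $U'=\mathcal S_t$ is invariant.

Finally, sum (A.4) over $0\le k<T$ and use assertion 1):
$$a\,a_1^2r^4\,T\le t+Cr\sum_{k<T}\|\Delta u^k\|.$$
Therefore $\limsup_k\|\Delta u^k\|\ge a\,a_1^2r^3/C>0$. ∎
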